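# The Price of Asking Last in Cost-Optimal AI Model Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware methods for evaluating AI systems consult cheap weak raters first and an expensive strong rater last. We determine how much this order can lose against the best evaluation procedure of any kind. The worst-case factor in mean squared error is exactly 4. Every unbiased design can be converted, without knowledge of the data distribution, into one that collects its strong ratings in a single final batch and loses at most this factor. Conversely, there are tasks on which asking last saves almost nothing over using the strong rater alone, while another order saves almost three quarters of the budget.

We also determine how far the cost-optimal active policy of Angelopoulos et al. (2025) can be improved. With one weak rater, the exact factor is $((7+3\sqrt3)/11)^2\approx1.229$. With many weak raters, we characterize all combinations of errors that the best active policy, the best strong-last procedure and the best unrestricted procedure can have on a common task.

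## 1 Introduction

Evaluating a generative model often means estimating the mean of an expensive rating with help from cheaper ones. Angelopoulos et al. [1] optimize a natural procedure for this task: obtain a weak rating, toss a coin to decide whether to buy the strong rating, and correct for the coin by inverse probability weighting. Their policies are optimal among procedures of this form.

Other procedures are possible. An evaluator could move between many weak raters, revisit old items, or start with the strong rater and let its answer determine which weak rater to call. The last option looks wasteful, since the item's target rating is then already known. However, the extra query helps to measure the bias of the weak raters, and the strong rating may show how to do this cheaply. Informally, we solve the following problem:

$$
\text{maximize}\quad \frac{\text{Error of the best procedure that asks the strong rater last}}{\text{Error of the best procedure with the same budget}}\quad\text{over all tasks.}
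$$

We then answer the corresponding question for the active policies of [1].

**Related work.** The estimator in [1] comes from active and prediction-powered inference [2, 3], and before that from double sampling and augmented inverse probability weighting [4, 5]. The closest later work allows several weak raters. MultiPPI [6] is minimax optimal, for a known covariance matrix, among estimators that sample fixed subsets of raters; see also [7]. AM-PPI [8] routes each input to a subset of weak raters and then samples the strong rating. Both can be run with the strong rater last on every item, and their optimality results concern their own classes of procedures. Ham et al. [9] give cost lower bounds for a related hypothesis testing problem.

Several of our ingredients are classical. Our conversion uses inverse binomial sampling [10], much as the coverage algorithm of Karp, Luby and Madras does [11]. Our Bernoulli example is a dual-frame survey in the sense of Hartley [12]. For discretized diffusions, the savings of two-level Monte Carlo [13] are roughly the square root of the savings of multilevel Monte Carlo [14]. Proposition 3 shows that no adaptive procedure can open a wider gap of this kind on any task. Proposition 1 and Lemma 7 are supporting tools, obtained from Elfving-type duality [15] and standard information inequalities [16, 17].

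**Contributions.** Our main result is that the price of asking last is exactly 4 (Propositions 2 and 5). We also find the exact limit on improving active policies. If the best procedure has $\rho\le1/4$ times the error of the strong-only baseline, then an active policy with a suitably composed weak rater has at most $4\sqrt\rho(1-\sqrt\rho)$ times that error (Proposition 3). One construction shows that both bounds are sharp and that there are no further constraints (Proposition 5). Finally, we solve the case of one weak rater, where the extremal example has binary ratings (Propositions 4 and 6).

## 2 Limits on improving cost-optimal policies

As in [1], we compare oracle policies, which may be tuned to the data distribution, and we constrain the expected cost. Proofs are in Appendix B.

### 2.1 Basic notation

An item is a vector $\omega=(G_1,\dots,G_k,H)\in\mathbb R^{k+1}$ with distribution $P$. We want to estimate $\theta^*=\mathbb E[H]$, and we assume $0<\operatorname{Var}(H)<\infty$. Reading the strong rating $H$ costs $1$, and reading the weak rating $G_j$ costs $c_j\in(0,1)$. A *task* consists of $P$ and these costs. Repeated calls to a stochastic rater are separate coordinates. Covariates can be included as coordinates of very small cost.

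A *tree* $T$ is a measurable rule that reads coordinates of one item, choosing each from the answers so far, until it stops. We write $c(T)$ for its expected cost and $\mathbb E[\,\cdot\mid T]$ for conditioning on what it has read. A tree is *strong-last* if it reads nothing after $H$. It need not read $H$ at all.

A *design* $A$ draws an independent random seed, runs a tree determined by the seed, and outputs a number $\Delta$ satisfying

$$
\mathbb E[\Delta\mid\omega]=H\qquad\text{for every }\omega\in\mathbb R^{k+1}.
$$

A design therefore stays unbiased when it is tuned to the wrong distribution. Let $c(A)$ be its expected cost. Averaging $\Delta$ over $B/c(A)$ items spends the budget $B$ and gives mean squared error $\mathsf{Ratio}(A)\operatorname{Var}(H)/B$, where

$$
\mathsf{Ratio}(A)=\frac{c(A)\operatorname{Var}(\Delta)}{\operatorname{Var}(H)}.
$$

This is the error ratio of [1] against the baseline that reads only $H$.

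A *composite weak rater* is a randomized tree that never reads $H$ and returns a prediction $G$ and a probability $\pi\in(0,1]$. The associated *active design* is the estimator of [1],

$$
\Delta=G+(H-G)\frac{\xi}{\pi},\qquad \xi\sim\operatorname{Bern}(\pi).
$$

Let $C$ be the amount that the composite rater spends. Let $U$ be the conditional expectation of $(H-G)^2$ given its seed and observations. Then

$$
\mathsf{Ratio}(A)=\mathbb E[C+\pi]\;\mathbb E\!\left[1+\frac{U}{\operatorname{Var}(H)}\Big(\frac1\pi-1\Big)\right].\tag{1}
$$

Define $\rho_{\rm opt}$, $\rho_{\rm last}$ and $\rho_{\rm active}$ as the infima of $\mathsf{Ratio}$ over all designs, strong-last designs and active designs. The baseline is an active design, so

$$
\rho_{\rm opt}\le\rho_{\rm last}\le\rho_{\rm active}\le1.
$$

Designs treat items separately, but they also set the limits for procedures that do not. A *procedure* has a finite pool of i.i.d. items, of any size. It chooses each query, and when to stop, using a seed and all earlier answers. It is strong-last if it never queries an item after reading that item's $H$.

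**Proposition 1.** *Fix $\delta\in(0,1)$ and let $\mathcal Q=\{Q:|dQ/dP-1|\le\delta\}$. Consider procedures $\hat\theta_B$ whose expected cost is at most $B$ under every $Q\in\mathcal Q$. If $\hat\theta_B$ is unbiased on $\mathcal Q$, then $B\operatorname{Var}_P(\hat\theta_B)\ge\rho_{\rm opt}\operatorname{Var}(H)$. With or without unbiasedness,*

$$
\liminf_{B\to\infty}\;B\sup_{Q\in\mathcal Q}\mathbb E_Q\big[(\hat\theta_B-\mathbb E_Q[H])^2\big]\ge\rho_{\rm opt}\operatorname{Var}(H).
$$

*For strong-last procedures, both bounds hold with $\rho_{\rm last}$ in place of $\rho_{\rm opt}$.*

### 2.2 Deferring the strong rater

Let $A$ be any design. We cannot simply move its strong query to the end, because its later queries may depend on the answer. Our conversion avoids making those later queries.

A *trial* runs $A$ on the current item with a fresh seed. The trial is *interrupted* as soon as it requests $H$, and is *completed* if it never does. For an integer $m\ge1$, define a design $A_m$ as follows.

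1. Run one trial. If it is completed, return its output.
2. Otherwise, run further trials on the same item until $m$ more have been interrupted. Let $\Delta_1,\dots,\Delta_N$ be the outputs of the completed trials.
3. Read $H$ and return $H+\frac1m\sum_{i=1}^N(H-\Delta_i)$.

**Proposition 2.** *The design $A_m$ is strong-last, and on every item it reads $H$ with the same probability as $A$. Its expected spending on weak raters is at most $m+1$ times that of $A$. Its output $\Delta'$ satisfies*

$$
\mathbb E[\Delta'\mid\omega]=H,\qquad \operatorname{Var}(\Delta'\mid\omega)\le\Big(1+\frac1m\Big)\operatorname{Var}(\Delta\mid\omega).
$$

*In particular, every task has $\rho_{\rm last}\le4\rho_{\rm opt}$.*

The conversion treats $A$ as a black box and does not use $P$. Steps 1 and 2 can be finished on all items before any strong rating is bought, so one batch of human annotation suffices. By also using $1+1/m$ times as many items, $A_m$ matches the error of $A$ with $1+1/m$ times the strong ratings and at most $(m+1)^2/m$ times the weak budget.

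### 2.3 Active annotation with many weak raters

Active designs are more restricted than strong-last designs, since they form their prediction before tossing the coin. Define

$$
\Phi(\rho)=\begin{cases}4\sqrt\rho\,(1-\sqrt\rho)&\text{if }\rho\le1/4,\\ 1&\text{otherwise.}\end{cases}
$$

**Proposition 3.** *Every task has $\rho_{\rm active}\le\Phi(\rho_{\rm opt})$. Equivalently,*

$$
\rho_{\rm opt}\ge\tfrac14\Big(1-\sqrt{1-\rho_{\rm active}}\Big)^2.
$$

The proof builds a composite weak rater by averaging a Poisson number of trials of an efficient design. Thus a procedure that estimates the mean cheaply always yields a useful rater for individual items. If the best active design divides the required budget by $s$, then no procedure divides it by more than $16s^2$. Appendix A.2 gives a version for the fixed-rate policy of [1].

### 2.4 Active annotation with one weak rater

Now let $k=1$, with weak rating $G$ and cost $c_g$. The policy then depends on the item only through $G$, as the estimated policies in the real-data experiments of [1] do. Put

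$$
\kappa=\Big(\frac{7+3\sqrt3}{11}\Big)^2=1.2293\ldots
$$

**Proposition 4.** *If $k=1$, then $\rho_{\rm active}\le\min(\kappa,\,1+c_g)\,\rho_{\rm opt}$. The bound holds even if the only active designs allowed are the baseline and those that always read $G$ and predict $\mathbb E[H\mid G]$.*

> **Takeaways: Limits on improvement.** Asking the strong rater last loses at most a factor of 4. With one calibrated weak rater, the active policy has at most 23% more error than the best procedure. With many weak raters, it retains at least a quarter of the square root of the best possible savings factor.

## 3 Attaining the limits in constructed settings

### 3.1 Gaussian data

**Proposition 5.** *As the task varies, the closure of the set of triples $(\rho_{\rm opt},\rho_{\rm last},\rho_{\rm active})$ is exactly*

$$
\mathcal R=\{(\rho,\ell,r):\ 0\le\rho\le\ell\le r\le\Phi(\rho),\ \ \ell\le4\rho\}.
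$$

*In particular, $\sup\rho_{\rm last}/\rho_{\rm opt}=4$.*

The construction is as follows. Fix $(\rho,\ell,r)\in\mathcal R$ with $\rho>0$ and $r<1$, and an integer $n\ge2$. Set

$$
t=\sqrt{\ell/\rho}-1\in[0,1],\qquad M=\lceil2(\ell+t^2n)/r\rceil .
$$

Let $F,Z_1,\dots,Z_{n^2}$ be independent standard Gaussians, and let $J$ be independent of them and uniform on $\{1,\dots,M\}$. There are four kinds of raters.

- **Panelists** $G_j=F+\sqrt{\rho n}\,Z_j$ for $j\le n^2$, each of cost $1/n$. Their average is $\bar G$.
- **An accurate weak rater** $F$, of cost $r$.
- **Specialists** $W_i=\bar G\,\mathbf 1\{J=i\}$ for $i\le M$, each of cost $r$.
- **The strong rater** $H=\big(\lfloor nF\rfloor+(J-1)/M\big)/n$.

The strong rating satisfies $|H-F|\le1/n$ and also determines $J$. It acts like a score accompanied by a note that names the relevant specialist.

Single panelists give a cheap estimate of $\mathbb E[\bar G]$. What remains is to estimate the bias $\mathbb E[H-\bar G]$. A design that starts with $H$ learns $\bar G$ from one more query. A strong-last design must search for the right specialist or pay for panelists a second time. We show that the three error ratios converge to $(\rho,\ell,r)$ as $n\to\infty$.

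The point $(1/4,1,1)$ belongs to $\mathcal R$. Near it, Proposition 1 shows that no strong-last procedure improves appreciably on the baseline. This includes the methods of [1, 6, 8] under any tuning. An unbiased design that sometimes asks the strong rater first needs only about a quarter of their budget.

### 3.2 Bernoulli data

The order matters even with two binary ratings. Let $H$ indicate a rare failure, and let $G$ be a detector that raises no false alarms but misses some failures.

**Proposition 6.** *Let $H\sim\operatorname{Bern}(\theta)$ and $c_g=2\sqrt3-3$. Let $G\le H$ be binary, with $\mathbb P(G=1\mid H=1)=\sqrt3/2$. As $\theta\to0$,*

$$
\rho_{\rm active}\to1,\qquad\rho_{\rm last}\to1,\qquad\rho_{\rm opt}\to1/\kappa .
$$

The better design screens some items with the detector and sends others directly to the strong rater. It runs the detector on the latter items only when the strong rater reports a failure. This reveals how many failures the detector misses, at almost no additional cost.

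> **Takeaways: When the order matters.** Asking the strong rater first helps when its answer shows which weak ratings are worth buying. The constants $\kappa$ and 4 and the curve $\Phi$ cannot be improved.

## 4 Conclusion

We have found exact limits on improving the policies of [1], and on improving any method that asks the strong rater last. These comparisons are between oracle procedures and leave out the cost of learning a policy. Our factor-4 example uses many weak raters and a finely graded strong rating. For binary strong ratings, our results place the worst-case price of asking last between $\kappa$ and 4, and we have not determined its value.

## References

[1] A. N. Angelopoulos, J. Eisenstein, J. Berant, A. Agarwal, and A. Fisch. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.

[2] T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

[3] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

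[4] J. Neyman. Contribution to the theory of sampling human populations. *JASA*, 1938.

[5] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[6] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

[7] D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertainty Quantification*, 2020.

[8] N. Brawand, N. Leclerc, A. Ngo, M. Peterson, S. Vishwanath, L. Alhussein, and B. Wellner. Active multiple-prediction-powered inference. arXiv:2605.08429, 2026.

[9] D. W. Ham, X. Zhao, S. Jasin, and F. Yang. Human-AI-powered hypothesis testing: Cost-aware selective AI scoring and sequential human escalation. arXiv:2609.28859, 2026.

[10] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.

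[11] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[12] H. O. Hartley. Multiple frame surveys. *Proc. Social Statistics Section, ASA*, 1962.

[13] A. Kebaier. Statistical Romberg extrapolation: A new variance reduction method and applications to option pricing. *Ann. Appl. Probab.*, 2005.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[15] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

[16] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

[17] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## A Additional theoretical results

### A.1 Decompositions and certificates

Write $\|\cdot\|$ for the $L^2(P)$ norm. We use two elementary facts repeatedly.

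**(F1)** The event that a tree reads exactly the set $S$ of coordinates is determined by $\omega_S$. On this event, the conditional law of the item given what was read is therefore $P(\,\cdot\mid\omega_S)$, as if $S$ had been fixed in advance.

**(F2)** By (1) and Cauchy–Schwarz, an active design has $\mathsf{Ratio}(A)\ge r$ whenever

$$
(C+\pi)\Big(1+\frac{U}{\operatorname{Var}(H)}\Big(\frac1\pi-1\Big)\Big)\ge r\quad\text{almost surely.}
$$

A tree *computes* $f$ if $f$ is a function of what the tree reads. A mean-zero $s\in L^2(P)$ is a *certificate* for a class $\mathcal T$ of trees if

$$
\|\mathbb E[s\mid T]\|^2\le c(T)\qquad\text{for all }T\in\mathcal T.
$$

**Lemma 7.** *Let $\mathcal T$ be the class of all trees or of all strong-last trees. Let $V$ be $\rho_{\rm opt}\operatorname{Var}(H)$ or $\rho_{\rm last}\operatorname{Var}(H)$, respectively.*

*(a) If $H=\sum_{i=1}^d f_i$ almost surely, where $f_i\in L^2(P)$ is computed by a nonempty tree $T_i\in\mathcal T$, then $\sqrt V\le\sum_i\sqrt{c(T_i)\operatorname{Var}(f_i)}$.*

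*(b) We have $\sqrt V=\sup_s\operatorname{Cov}(s,H)$ over certificates for $\mathcal T$. Bounded certificates give the same supremum.*

### A.2 Fixed-rate annotation with bounded ratings

Let $\rho_{\rm random}$ be the infimum of $\mathsf{Ratio}$ over active designs with constant $\pi$.

**Proposition 8.** *If $H\in[0,1]$ almost surely, then $\rho_{\rm random}\le2\sqrt{\rho_{\rm opt}/\operatorname{Var}(H)}$. The exponent $1/2$ is optimal: for any $r\in(0,1)$, there are tasks with $H\sim\operatorname{Bern}(1/2)$ and two weak raters for which $\rho_{\rm active}\ge r$ and $\rho_{\rm opt}\le r^2+o(1)$.*

## B Proofs

### B.1 Proof of Lemma 7

(a) Add the term $f_0=H-\sum_{i\ge1}f_i$, so that the decomposition holds at every $\omega$. This term has variance zero. It is computed by the full tree $T_0$, which reads all weak ratings and then $H$.

Choose $i$ with probability $q_i>0$, run $T_i$, and output $\theta^*+(f_i-\mathbb E f_i)/q_i$. This is a design, and its cost times its variance is

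$$
\Big(\sum_iq_ic(T_i)\Big)\Big(\sum_i\operatorname{Var}(f_i)/q_i\Big).
$$

Take $q_i\propto\sqrt{(\operatorname{Var}(f_i)+\varepsilon)/c(T_i)}$ and let $\varepsilon\to0$.

(b) Let $s$ be a certificate and let $A$ be a design using trees in $\mathcal T$. Conditioning on its seed and observations gives

$$
\operatorname{Cov}(s,H)=\mathbb E[s(\Delta-\theta^*)]=\mathbb E\big[\mathbb E[s\mid\text{seed},T](\Delta-\theta^*)\big]\le\sqrt{c(A)\operatorname{Var}(\Delta)}.
$$

For the converse, let $K$ be the closed convex hull of the mean-zero functions $f$ that are computed by some nonempty $T\in\mathcal T$ with $c(T)\|f\|^2\le1$. If $H-\theta^*\in aK$, then $\sqrt V\le a$. To see this, approximate by a finite convex combination, assign the remainder to $T_0$, and apply (a).

Hence, for $0<a<\sqrt V$, Hilbert space separation gives a nonzero mean-zero $s$ with

$$
\operatorname{Cov}(s,H)>a\sup_{f\in K}\mathbb E[sf]=a\sup_{T}\frac{\|\mathbb E[s\mid T]\|}{\sqrt{c(T)}}.
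$$

The last supremum is over nonempty trees in $\mathcal T$. It is positive because of $T_0$, and finite because $c(T)\ge c_{\min}:=\min(1,c_1,\dots,c_k)$. Rescale $s$ so that it equals 1. Then $s$ is a certificate with $\operatorname{Cov}(s,H)>a$.

Finally, take a bounded mean-zero $s'$ with $\|s'-s\|\le\varepsilon$. Then $s'/(1+\varepsilon/\sqrt{c_{\min}})$ is a certificate. Let $\varepsilon\to0$. ∎

### B.2 Proof of Proposition 1

Take a bounded certificate $s$ for the relevant class and put $P_t=(1+ts)P$. For small $|t|$, this distribution lies in $\mathcal Q$ and has target mean $\theta^*+t\operatorname{Cov}(s,H)$.

Let $\mathcal F$ be the transcript of the procedure, including its seed, and let $m_i=\mathbb E[s(\omega_i)\mid\mathcal F]$. By (F1) applied to the whole pool, the items are conditionally independent given $\mathcal F$ under every $P_t$. The likelihood ratio of the transcript is thus the polynomial $\prod_i(1+tm_i)$, and its score is $\sum_i m_i/(1+tm_i)$.

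Under $P_t$, the $i$th summand is the conditional mean of the centered variable $s(\omega_i)/(1+ts(\omega_i))$. The items are independent both with and without conditioning on $\mathcal F$, so these summands are orthogonal.

Fix the seed and all items other than $i$. The queries to item $i$ then form a tree $T$ in the relevant class, and $m_i=\mathbb E[s\mid T]$ by (F1). Write $\varepsilon=|t|\,\|s\|_\infty$, and let $c_t(T)$ be the expected cost under $P_t$. Integrating over item $i$ gives

$$
\mathbb E_{P_t}\Big[\frac{m_i^2}{(1+tm_i)^2}\Big]=\mathbb E_P\Big[\frac{m_i^2}{1+tm_i}\Big]\le\frac{c(T)}{1-\varepsilon}\le\frac{c_t(T)}{(1-\varepsilon)^2}.
$$

Average over the seed and the other items, and sum over $i$. The Fisher information of the transcript satisfies $I(t)\le B/(1-\varepsilon)^2$.

For an unbiased procedure, the Cramér–Rao inequality at $t=0$ gives $B\operatorname{Var}(\hat\theta_B)\ge\operatorname{Cov}(s,H)^2$.

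In general, put a smooth prior on $[-\tau,\tau]$ that vanishes at the endpoints and has finite Fisher information $I_\tau$. The van Trees inequality [17] bounds the Bayes risk below by

$$
\frac{\operatorname{Cov}(s,H)^2}{\sup_{|t|\le\tau}I(t)+I_\tau}.
$$

Multiply by $B$, let $B\to\infty$, and then let $\tau\to0$. In both cases, Lemma 7(b) finishes the proof. ∎

### B.3 Proof of Proposition 2

Fix $\omega$, so that all expectations are over seeds. Let $E$ be the event that a run of $A$ requests $H$, and let $p=\mathbb P(E)$. If $p=0$, then $A_m$ behaves as $A$ does. Assume $p>0$, so that Step 2 ends almost surely.

For a full run of $A$, put $D=\Delta-H$ and

$$
a=\mathbb E[D\mathbf 1_{E^c}],\qquad v_0=\mathbb E[D^2\mathbf 1_{E^c}],\qquad v_1=\mathbb E[D^2\mathbf 1_E].
$$

Unbiasedness gives $\mathbb E[D\mathbf 1_E]=-a$. By Cauchy–Schwarz, $a^2/p\le v_1$.

Split Step 2 into $m$ independent blocks, each ending at an interruption. Let $\Sigma$ be the sum of $\Delta_i-H$ over the completed trials of one block. This is a sum of a geometric number of i.i.d. terms. It is integrable, and it is square integrable when $v_0<\infty$, which we may assume for the variance claim.

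Conditioning on the first trial shows that $\Sigma$ has the law of $\mathbf 1_{E^c}(D+\Sigma')$, where $\Sigma'$ is an independent copy of $\Sigma$. Therefore

$$
\mathbb E[\Sigma]=\frac ap,\qquad p\,\mathbb E[\Sigma^2]=v_0+\frac{2a^2}p,\qquad p\operatorname{Var}(\Sigma)=v_0+\frac{a^2}p.
$$

If the trial in Step 1 is completed, then $\Delta'-H$ is its error $D$. Otherwise, $\Delta'-H$ is minus the average of $m$ independent copies of $\Sigma$. Thus $\mathbb E[\Delta'-H]=a-p(a/p)=0$, and

$$
\mathbb E[(\Delta'-H)^2]=v_0+p\Big(\frac{a^2}{p^2}+\frac{\operatorname{Var}(\Sigma)}m\Big)=\Big(1+\frac1m\Big)\Big(v_0+\frac{a^2}p\Big)\le\Big(1+\frac1m\Big)(v_0+v_1).
$$

Let $w$ be the expected weak cost of one trial, which is at most that of a full run. By Wald's identity, a block has expected cost $w/p$. The total weak cost is therefore at most $w+pm(w/p)=(m+1)w$; reusing ratings already read only lowers it. The strong rating is read with probability $p$.

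Finally, take $m=1$ and average over $\omega$. Since $\operatorname{Var}(\Delta')=\operatorname{Var}(H)+\mathbb E[\operatorname{Var}(\Delta'\mid\omega)]$, the cost and the variance each grow by at most a factor of 2. ∎

### B.4 Proof of Proposition 3

Normalize $\mathbb E[H]=0$ and $\operatorname{Var}(H)=1$. Let $A$ have cost $c$, variance $v$ and ratio $R=cv<1/4$. Let $w$ be the expected weak cost of a trial and $p$ its probability of interruption, both averaged over items. Then $w+p\le c$.

For $x>0$, put $\mu=x/c$ and draw $N\sim\operatorname{Poisson}(\mu)$. For the analysis, consider $N$ full runs of $A$ on one item, and set $Y=(\mu+v)^{-1}\sum_{i\le N}\Delta_i$. Given $\omega$, the sum has mean $\mu H$ and variance $\mu\,\mathbb E[\Delta^2\mid\omega]$. Hence

$$
\mathbb E[(Y-H)^2]=\frac{v^2+\mu v}{(\mu+v)^2}=\frac R{R+x}.\tag{2}
$$

Our composite rater performs these $N$ runs as trials. If all are completed, it returns $G=Y$ and $\pi=\sqrt R$. Otherwise it returns $G=0$ and $\pi=1$. The second case has probability at most $\mu p$, so

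$$
\mathbb E[C+\pi]\le\mu w+\mu p+\sqrt R\le x+\sqrt R.
$$

Since $G=Y$ whenever $\pi<1$, equations (1) and (2) give

$$
\rho_{\rm active}\le(x+\sqrt R)\Big(1+\frac R{R+x}\Big(\frac1{\sqrt R}-1\Big)\Big)=\frac{(x+\sqrt R)^2}{x+R}.
$$

At $x=\sqrt R-2R>0$, this equals $\Phi(R)$. Let $R\downarrow\rho_{\rm opt}$. If $\rho_{\rm opt}\ge1/4$, the claim is just $\rho_{\rm active}\le1$. ∎

### B.5 Proof of Proposition 4

Normalize $\operatorname{Var}(H)=1$ and fix a design $A$. We may assume that it always makes a query. Indeed, suppose it makes none with probability $q_0$. Condition on its making one, and output $(1-q_0)\Delta+\mathbb E[\Delta;\text{no query}]$. This preserves unbiasedness, divides the cost by $1-q_0$, and multiplies the variance by at most $1-q_0$.

**Step 1: Comparison with an active design.** Suppose $A$ starts with $H$ with probability $q$. Otherwise it starts with $G$ and goes on to $H$ with probability $\pi_1(G)$. Put

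$$
\pi=q+(1-q)\pi_1,\qquad z=c_g+\mathbb E[\pi_1].
$$

Unbiasedness at every $\omega$ forces $\pi>0$. The cost satisfies $c(A)\ge z+(1-z)q$.

Let $g(G)$ be the mean output of the runs that do not read $H$, with $g=0$ where $\pi=1$. At a fixed $\omega$, the mean error on those runs is $g-H$. The mean error on the other runs must then be $-(g-H)(1-\pi)/\pi$. By Jensen's inequality,

$$
\operatorname{Var}(\Delta)\ge1+D,\qquad D=\mathbb E\big[(H-g)^2(1/\pi-1)\big].
$$

The active design $(g,\pi)$ has variance $1+D$ and cost at most $c(A)+qc_g\le(1+c_g)c(A)$. This proves the bound $1+c_g$. Here and below, replacing $g$ by $\mathbb E[H\mid G]$ can only lower the variance.

If $q=0$, this active design is as good as $A$. If $q=1$ or $z\ge1$, the baseline is. So assume $0<q<1$ and $z<1$. Define $b\ge0$ by $D=b^2(1/q-1)$, and put

$$
L(u)=\big(z+(1-z)u\big)\big(1+b^2(1/u-1)\big),\qquad \tilde L(u)=(z+u)\big(1+b^2(1/u-1)\big).
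$$

We have shown that $\mathsf{Ratio}(A)\ge L(q)$.

**Step 2: Lowering the sampling rate.** For $0<u\le q$, let $\lambda=(1/u-1)/(1/q-1)\ge1$. Define $\pi'$ by $1/\pi'-1=\lambda(1/\pi-1)$.

The map $\pi\mapsto\pi'=\pi/(\lambda-(\lambda-1)\pi)$ is convex, sends $q$ to $u$, and fixes $1$. Since $\pi=(1-\pi_1)q+\pi_1$, we get $\pi'\le u+\pi_1$. The design $(g,\pi')$ therefore shows that

$$
\rho_{\rm active}\le\min(1,\tilde L(u))\qquad\text{for all }0<u\le q.
$$

**Step 3: Optimization.** If $b=0$, letting $u\to0$ gives $\rho_{\rm active}\le z\le L(q)$. If $b^2\ge1-z$, then $L$ is nonincreasing on $(0,1]$, so $L(q)\ge L(1)=1$.

In the remaining case, put $a=\sqrt{1-b^2}$, so that $z<a^2$. The functions $\tilde L$ and $L$ are convex on $(0,\infty)$, with minimizers $u_0=b\sqrt z/a$ and $u_1=u_0/\sqrt{1-z}$, respectively. We claim that

$$
\frac{\rho_{\rm active}}{\mathsf{Ratio}(A)}\le\frac{\min(1,\tilde L(u_0))}{L(u_1)}=\psi(z)^{-2},\qquad \psi(z)=\frac{a\sqrt z+b\sqrt{1-z}}{\min(1,\,a\sqrt z+b)}.
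$$

If $q\ge u_0$, take $u=u_0$ in Step 2. If $q<u_0$, take $u=q$ and use that both $\tilde L/L$ and $1/L$ increase on $(0,u_0]$.

Let $z_0=(1-b)/(1+b)$, the point at which $a\sqrt{z_0}+b=1$. On $(0,z_0]$,

$$
\psi(z)=1-b\cdot\frac{\sqrt z}{1+\sqrt{1-z}}\cdot\frac{\sqrt z}{a\sqrt z+b}
$$

is decreasing. On $[z_0,a^2]$, the function $\psi(z)=a\sqrt z+b\sqrt{1-z}$ is increasing. Put $y=\sqrt{1-z_0}$, so that $b=y^2/(2-y^2)$. Then

$$
\psi(z)\ge\psi(z_0)=1-\frac{y^2(1-y)}{2-y^2}.
$$

The derivative of the last fraction has the sign of $y(y-2)(y^2+2y-2)$. Its maximum on $[0,1]$ is therefore at $y=\sqrt3-1$. This gives $\psi\ge(7-3\sqrt3)/2=\kappa^{-1/2}$. ∎

### B.6 Proof of Proposition 5

By Propositions 2 and 3, all triples lie in the closed set $\mathcal R$. Since $\Phi$ is concave and $\Phi(0)=0$, scaling toward the origin preserves $\mathcal R$. The points with $\rho>0$ and $r<1$ are thus dense in $\mathcal R$. It suffices to show that the construction of Section 3.1 converges to each of them.

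All limits are as $n\to\infty$. Note that

$$
\operatorname{Var}(H)\to1,\qquad\|H-\bar G\|\le\sqrt{\rho/n}+1/n.
$$

**Step 1: Upper bounds.** Apply Lemma 7(a) to

$$
H=\sum_{j\le n^2}\frac{G_j}{n^2}+(H-W_J).
$$

The panel terms contribute $\sqrt{(1+\rho n)/n}\to\sqrt\rho$ in total.

The last term is computed at cost $1+r$ by reading $H$, decoding $J$ and reading $W_J$. Its contribution then tends to zero, so $\limsup\rho_{\rm opt}\le\rho$.

A strong-last tree can instead read specialists until one is nonzero, and then read $H$. This costs $r(M+1)/2+1\le t^2n+3$, so the last term contributes at most $t\sqrt\rho+o(1)$. Hence $\limsup\rho_{\rm last}\le(1+t)^2\rho=\ell$.

Taking $G=F$ and $\pi=1/n$ in (1) gives $\limsup\rho_{\rm active}\le r$.

**Step 2: The information in a tree.** Let $f$ be a linear function of $(F,Z_1,\dots,Z_{n^2})$. To bound $\|\mathbb E[f\mid T]\|^2$ from above, we may condition on more. We condition also on $J$, and on $F$ whenever $H$ is read.

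Given $J$, the tree then reveals some of the jointly Gaussian variables $F,G_1,\dots,G_{n^2},\bar G$. Gaussian conditional variances do not depend on the observed values. So (F1) and the law of total variance give

$$
\|\mathbb E[f\mid T]\|^2\le\mathbb E[I_f(S)].\tag{3}
$$

Here $S$ is the random set of variables revealed, and $I_f(S)$ is the variance of $f$ explained by $S$ when $S$ is regarded as a fixed set. Below, $x$ denotes the amount spent on panelists, so that $nx$ of them are read.

**Step 3: Lower bound on $\rho_{\rm opt}$.** If only panelists are read, then $I_F(S)=x/(x+\rho)\le x/\rho$. Otherwise the amount spent is at least $r\ge\rho$, while $I_F(S)\le1$. By (3), $\sqrt\rho\,F$ is a certificate for all trees. Since $\operatorname{Cov}(F,H)\to1$, Lemma 7(b) gives $\liminf\rho_{\rm opt}\ge\rho$.

**Step 4: Lower bound on $\rho_{\rm last}$.** Put

$$
s=(1+t)F-\frac t{\sqrt{\rho n}}\sum_{j\le n^2}Z_j,\qquad\text{so that}\qquad\rho\operatorname{Var}(s)=\ell+t^2n\le\frac{rM}2.
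$$

There are three cases.

- If $S$ contains only panelists, then $\rho I_s(S)=\rho I_F(S)\le x$. This is because $\operatorname{Cov}(s,G_j)=1=\operatorname{Cov}(F,G_j)$ for all $j$.
- If $F$ or $H$ is read but $W_J$ is not, then $\rho I_s(S)=\ell+t^2x\le r+x$.
- If $W_J$ is read, then $\rho I_s(S)\le rM/2$.

In the first two cases, the bound is at most the amount spent on raters other than specialists. We now charge the third case to the specialists.

Let $T$ be strong-last, and let $N$ be the number of specialists it reads. Fix the Gaussian variables. Simulate $T$ with every specialist answering zero, until it stops or requests $H$. This produces a list of $d\le M$ distinct specialists that does not depend on $J$. The real run follows this list until it meets $J$.

Because nothing is read after $H$, the run reads $W_J$ with probability exactly $d/M$. It reads the $i$th entry of the list with probability at least $1-(i-1)/M$, and these bounds sum to at least $d/2$. Averaging over the Gaussian variables gives

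$$
\frac{rM}2\,\mathbb P(W_J\text{ is read})\le r\,\mathbb E[N].
$$

The right side is the expected spending on specialists. By (3), $\sqrt\rho\,s$ is a certificate for strong-last trees. Moreover,

$$
\operatorname{Cov}(s,H)\ge1+t-\|s\|/n\to1+t.
$$

Lemma 7(b) gives $\liminf\rho_{\rm last}\ge(1+t)^2\rho=\ell$.

**Step 5: Lower bound on $\rho_{\rm active}$.** We apply (F2). If the composite rater reads $F$ or any specialist, then $C\ge r$, and the product in (F2) is at least $r$.

Otherwise it reads only panelists, and $C=x\le n$. The conditional variance of $F$ is then $e=\rho/(\rho+x)\ge\rho/(\rho+n)$. It follows that $\sqrt U\ge\sqrt e-1/n=(1-o(1))\sqrt e$, uniformly in $x$. So the product in (F2) is at least a uniform factor $1-o(1)$ times

$$
(x+\pi)\Big(1+e\Big(\frac1\pi-1\Big)\Big)=\frac{(x+\pi)(x+\rho/\pi)}{x+\rho}\ge\frac{(x+\sqrt\rho)^2}{x+\rho}\ge\Phi(\rho)\ge r.
$$

The first inequality is Cauchy–Schwarz. For the second, when $\rho\le1/4$, apply AM–GM to $x+\sqrt\rho=(x+\rho)+(\sqrt\rho-\rho)$. When $\rho\ge1/4$, expand the square and use $2\sqrt\rho\ge1$. Thus $\liminf\rho_{\rm active}\ge r$. ∎

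### B.7 Proof of Proposition 6

Put $z=2\sqrt3-3$, $b=(\sqrt3-1)/2$ and $a=\sqrt{1-b^2}$. Then

$$
a^2=\sqrt3/2,\qquad a\sqrt z=1-b,\qquad b\sqrt{1+a^2}=1/2.
$$

The pair $(G,H)$ equals $(1,1)$ with probability $a^2\theta$ and $(0,1)$ with probability $b^2\theta$.

**Upper bound.** Write $H=(1-b)GH+\big(H-(1-b)GH\big)$. The first term is computed by reading $G$, and then $H$ if $G\ne0$. This costs at most $z+\theta$, and the term has second moment $(1-b)^2a^2\theta$.

The second term is computed by reading $H$, and then $G$ if $H\ne0$. This costs at most $1+\theta$, and the term has second moment $b^2(1+a^2)\theta$. Since $\operatorname{Var}(H)=\theta(1-\theta)$, Lemma 7(a) gives

$$
\limsup\sqrt{\rho_{\rm opt}}\le(1-b)^2+\frac12=\frac{7-3\sqrt3}2=\kappa^{-1/2}.
$$

**Lower bound.** Let

$$
s_0=\frac1{\sqrt\theta}\Big(\frac{\sqrt z}a\,G+\frac{H-G}b\Big),\qquad s=s_0-\mathbb E[s_0].
$$

Every tree has $\|\mathbb E[s\mid T]\|^2\le\|\mathbb E[s_0\mid T]\|^2$. There are three kinds of nonempty strong-last tree.

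| Tree | Second moment of $\mathbb E[s_0\mid T]$ | Lower bound on cost |
|---|---|---|
| Reads only $H$ | $(a\sqrt z+b)^2=1$ | $1$ |
| Reads $G$ and stops if $G=0$ | $z+b^2\theta/(1-a^2\theta)$ | $z$ |
| Reads $G$ and continues if $G=0$ | $z+1$ | $z+1-\theta$ |

So $(1-o(1))s$ is a certificate for strong-last trees. Since $\operatorname{Cov}(s,H)=\sqrt\theta(1-\theta)$, Lemma 7(b) gives $\rho_{\rm last}\to1$, and hence $\rho_{\rm active}\to1$. Proposition 4 then gives $\liminf\rho_{\rm opt}\ge1/\kappa$. ∎

### B.8 Proof of Proposition 8

Put $K=1/(2\sqrt{\operatorname{Var}(H)})\ge1$, and standardize $H$. It now lies in an interval of half-length $K$.

Given a design of ratio $R$, use the composite rater of Appendix B.4 with $x=\sqrt R/K$, but predict the midpoint of the interval after an interruption. Its cost is $g\le\mu w$. Equation (2) holds for every $R$, so its mean squared error is $e\le R/x+K^2\mu p$. With $h=K\sqrt R$,

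$$
g+e\le K^2x+R/x=2h.
$$

If $h\le1$, take the constant rate $\pi=h$. Since $ge\le h^2$, equation (1) gives

$$
\rho_{\rm random}\le(g+h)(1+e/h)=g+e+h+ge/h\le4h.
$$

If $h>1$, the baseline gives the same bound. Letting $R\downarrow\rho_{\rm opt}$ proves the first claim.

For the example, rescale $H$ to be a uniform sign. Let $G_1$ cost $\varepsilon$ and equal $H$ with an independent sign flip, whose probability is chosen so that $\operatorname{Var}(H\mid G_1)=r$. Let $G_2=H$ cost $r$.

A composite rater that reads $G_2$ has $C\ge r$. One that does not has $U\ge r$, and $\pi(1+r(1/\pi-1))\ge r$. By (F2), $\rho_{\rm active}\ge r$.

Applying Lemma 7(a) to $H=\mathbb E[H\mid G_1]+(G_2-\mathbb E[H\mid G_1])$ gives

$$
\sqrt{\rho_{\rm opt}}\le\sqrt\varepsilon+\sqrt{(r+\varepsilon)r},
$$

which tends to $r$ as $\varepsilon\to0$. ∎
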